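\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\lam}{\lambda}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1.}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf Singular arcs, chattering and switching bounds\\ in a three-input model for biofuel production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fed-batch bioreactor studied by Ghezzi and Piccoli, glucose, xylose and oxygen are fed under a common budget in order to maximize ethanol, and the growth and production rates are affine in the uptake rates. Suppose that the three substrates are present and that the constant $k_{ig}\le\infty$ for the repression of xylose uptake by glucose exceeds the half-saturation constant $k_g$ of glucose. We prove that, at almost every time, at most one optimal feeding rate lies strictly between its bounds. This is sharp: each of the three rates does so, along every optimal control, on an open set of parameters and initial conditions. In the examples for xylose and oxygen the optimal controls also chatter, with or without repression. Hence optimal controls need not be bang-bang for generic initial conditions. On the other hand, under an explicit sign condition on the ethanol flux and an explicit bound on the biomass, optimal controls are bang-bang, with at most three switchings if there is no repression and finitely many if $k_{ig}<k_g$.
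\end{abstract}

\section{Introduction}

The amount of ethanol obtained from a fed-batch culture depends on when the substrates are supplied. Schedules that turn each pump on and off a few times are easy to implement and can be optimized over finitely many parameters. It is therefore useful to know when such schedules are optimal, and what replaces them when they are not.

Dynamic flux balance models for yeast growing on glucose and xylose were studied numerically in \cite{HHM}. In \cite{GP}, Ghezzi and Piccoli derived from them an optimal control problem whose inputs are the feeding rates of glucose, xylose and oxygen. Their main result \cite[Theorem~1]{GP} assumes that the outputs of the metabolic model are affine in the uptake rates, with a nondegeneracy condition on the coefficients. It asserts that on every interval at least one control is bang-bang, and that a singular arc either lies in the zero set of a polynomial or has singular glucose feed and bang-bang xylose feed. The second alternative is left undecided, and disappears if glucose does not repress the uptake of xylose. For that case the authors infer that optimal controls are bang-bang for generic initial conditions. Accumulations of switchings are not considered.

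Singular feeding is known to be optimal in other fed-batch problems, typically when growth is not monotone in the substrate, see \cite{RD}. Accumulation of switchings, or chattering, was discovered by Fuller \cite{Fuller}, and its structural stability was studied in \cite{Kupka,ZB}. In biology it appears, next to singular arcs of order two, in models where the control allocates resources inside the cell \cite{CDGMP,YCG}. These results concern other systems, and we know of no later analysis of the singular arcs of the model in \cite{GP}.

In this paper we work with the same model and the same affine assumption, without the nondegeneracy condition. The results depend on two constants: the half-saturation constant $k_g$ of glucose and the repression constant $k_{ig}$, which is infinite when there is no preferred substrate.

First, we show that if all substrates are present and $k_g<k_{ig}\le\infty$, then at almost every time at least \emph{two} of the three optimal controls are at their bounds (Theorem~\ref{t:one}). If $k_{ig}\le k_g$, the only possible exception is the pair formed by glucose and oxygen. We do not decide whether this exception occurs.

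Second, we assume that the ethanol flux is nonnegative for all concentrations and that the biomass stays below an explicit threshold. Then every optimal control is bang-bang, with at most three switchings if $k_{ig}=\infty$ and finitely many if $k_{ig}<k_g$ (Theorem~\ref{t:bang}). No genericity is needed.

Third, we prove that each of the three controls has a globally optimal singular arc on an open set of data (Theorem~\ref{t:sing}). For glucose there are examples with any finite ratio $k_{ig}/k_g>1$, so the undecided alternative of \cite{GP} does occur. For xylose and oxygen the arc is entered and left through infinitely many switchings, and there are examples with $k_{ig}=\infty$. Thus the generic bang-bang property claimed in \cite{GP} is false without further assumptions. The examples lie near degenerate values of the parameters and are not fitted to a particular organism.

Section~\ref{s:form} sets up the problem. Section~\ref{s:ext} derives the adjoint system and then proves the three theorems, in Sections~\ref{s:one}, \ref{s:bang} and \ref{s:sing}. Section~\ref{s:concl} discusses what they mean for the choice of a feeding schedule.

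\section{Problem formulation}\label{s:form}

The volume of the culture is $V=V_0+Ft$, with $V_0,F>0$. The state $x=(s_1,s_2,s_3,e,X)$ consists of the total amounts of glucose, xylose, oxygen, ethanol and biomass, which are called $x_4,\dots,x_8$ in \cite{GP}. It evolves by
\begin{equation}\label{sys}
\dot s_i=Fu_i-v_iX\quad(i=1,2,3),\qquad \dot e=v_eX,\qquad \dot X=\mu X.
\end{equation}
With $w_1=k_{ie}^gV+e$ and $w_2=k_{ie}^zV+e$, the uptake rates are
\begin{equation}\label{rates}
v_1=\frac{m_1s_1}{k_gV+s_1}\,\frac{k^g_{ie}V}{w_1},\qquad
v_2=\frac{m_2s_2}{k_zV+s_2}\,\frac{k^z_{ie}V}{w_2}\,\frac1{1+s_1/(k_{ig}V)},\qquad
v_3=\frac{m_3s_3}{k_oV+s_3}.
\end{equation}
All constants are positive, and $k_{ig}=\infty$ is allowed. Throughout the paper we make the following assumption, which is (H2) in \cite{GP}.
\begin{itemize}
\item[(H)] For some $a_i,b_i>0$ and $\bar\mu,\bar v\ge0$,
\[
\mu=a_1v_1+a_2v_2+a_3v_3+\bar\mu,\qquad v_e=b_1v_1+b_2v_2-b_3v_3+\bar v .
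\]
\end{itemize}

Fix a horizon $T>0$, a budget $\bar u\in(0,3T)$, and an initial state with $s_i(0)\ge0$, $e(0)\ge0$, $X(0)>0$. A measurable control $u:[0,T]\to[0,1]^3$ is \emph{admissible} if $\int_0^T(u_1+u_2+u_3)\,dt=\bar u$ and its trajectory exists on $[0,T]$ with $w_1,w_2>0$. The last requirement is stable under small $L^1$ changes of $u$. The problem is
\begin{equation}\label{ocp}
\text{maximize } e(T)\text{ over all admissible controls.}
\end{equation}
We have left out the trivial cases $\bar u=3T$ and $X(0)=0$. By the \emph{data} of the problem we mean all the constants above, including $V_0$, $T$, $\bar u$ and $x(0)$.

Along an admissible trajectory $X>0$ and $s_i\ge0$. Since $v_i=O(s_i)$, a substrate that is present at some time remains present. If $v_e\ge0$ along all trajectories that respect the budget, then $e\ge0$, $0\le v_i\le m_i$, and these trajectories are uniformly bounded. An optimal control then exists by Filippov's theorem \cite[Theorem~5.1.1]{BP}. This applies in particular when $\bar v\ge b_3m_3$, which is the condition for $v_e$ to be nonnegative at all nonnegative states.

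\section{Analysis of extremal trajectories}\label{s:ext}

Given an admissible control, let $(\lam_1,\lam_2,\lam_3,p,q)$ be the solution of the adjoint system with final value $(0,0,0,1,0)$. Put $(c_1,c_2,c_3)=(b_1,b_2,-b_3)$, $\partial_i=\partial/\partial s_i$, and
\[
\al_i=c_ip+a_iq-\lam_i\quad(i=1,2,3),\qquad \al_0=\bar vp+\bar\mu q,
\]
\[
h=\al_0+\sum_{i=1}^3\al_iv_i,\qquad I=X\Big(\frac{\al_1v_1}{w_1}+\frac{\al_2v_2}{w_2}\Big),\qquad \sigma=\al_1\partial_1v_1+\al_2\partial_1v_2 .
\]
Note that $\partial_iv_i>0$ and $\partial_1v_2\le0$. The Hamiltonian of the drift of \eqref{sys} is $H=Xh$, so the adjoint system is
\begin{equation}\label{adj}
\dot\lam_1=-X\sigma,\qquad \dot\lam_i=-X\al_i\partial_iv_i\quad(i=2,3),\qquad \dot p=I,\qquad \dot q=-h .
\end{equation}
It follows that
\begin{equation}\label{alpha}
\dot\al_i=-\dot\lam_i+c_iI-a_ih\quad(i=1,2,3),\qquad \dot\al_0=\bar vI-\bar\mu h .
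\end{equation}
This is a linear homogeneous system for $\al=(\al_0,\al_1,\al_2,\al_3)$, with $\al(T)=(\bar v,b_1,b_2,-b_3)$. Therefore
\begin{equation}\label{nonzero}
\al(t)\ne0\quad\text{for all }t\in[0,T].
\end{equation}
For $i=2,3$ we isolate the terms containing $\al_i$ and write
\begin{equation}\label{split}
\dot\al_i=(X\partial_iv_i+\omega_i)\al_i+\psi_i,
\end{equation}
where $\omega_2=v_2(b_2X/w_2-a_2)$, $\omega_3=-a_3v_3$ and
\[
\psi_2=\al_1v_1\Big(\frac{b_2X}{w_1}-a_2\Big)-a_2(\al_3v_3+\al_0),\qquad
\psi_3=-\sum_{j=1}^2\al_jv_j\Big(a_3+\frac{b_3X}{w_j}\Big)-a_3\al_0 .
\]
The function $\psi_i$ does not depend on $s_i$.

We call an admissible control \emph{extremal} if, for some constant $\kappa$, the switching functions $\ph_i=\lam_i-\kappa$ satisfy
\begin{equation}\label{max}
u_i=1\ \text{ a.e. on }\{\ph_i>0\},\qquad u_i=0\ \text{ a.e. on }\{\ph_i<0\}.
\end{equation}
Optimal controls are extremal by the Pontryagin Maximum Principle \cite[Theorem~6.3.1]{BP}. Indeed, if the multiplier of the cost were zero, the three switching functions would equal the same nonzero constant, and $\bar u$ would be $0$ or $3T$. For the same reason, $\kappa$ lies between the least and the greatest value taken by $\lam_1,\lam_2,\lam_3$.

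Let $u$ be extremal, let $\tilde u$ be admissible and close to $u$ in $L^1$, and put $\xi=\tilde x-x$. Integrate the derivative of the product of $\xi$ with the covector. Taylor's formula and the budget constraint give
\begin{equation}\label{incr}
\tilde e(T)-e(T)=F\int_0^T\sum_i\ph_i(\tilde u_i-u_i)\,dt+\frac12\int_0^TH_{xx}(\xi,\xi)\,dt+O(\|\xi\|_\infty^3).
\end{equation}

Controls are identified when they agree almost everywhere. We shall often use that the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets.

\subsection{Simultaneously singular controls}\label{s:one}

Let $S(t)=\{i: 0<u_i(t)<1\}$. The control $u$ is \emph{bang-bang} when $S(t)$ is empty for almost every $t$.

\begin{theorem}\label{t:one}
Assume (H) and let $u$ be optimal for \eqref{ocp}. Then $S(t)\neq\{1,2,3\}$ for almost every $t$. For almost every $t$ at which $s_1,s_2,s_3$ are all positive, one of the following holds.
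\begin{itemize}
\item[(i)] $S(t)$ has at most one element.
\item[(ii)] $S(t)=\{1,3\}$, $k_{ig}\le k_g$ and $(\bar\mu,\bar v)\ne(0,0)$.
\end{itemize}
In particular, if all $s_i(0)>0$ and $k_g<k_{ig}\le\infty$, then (i) holds almost everywhere on $[0,T]$.
\end{theorem}

The statement covers singular behavior on arbitrary sets of positive measure, and it does not need the condition $a_1b_3\ne a_3b_1$ of \cite{GP}. The proof uses the generalized Legendre--Clebsch conditions of orders one and two \cite{KKM}. Since our controls are only measurable, we prove the versions we need.

\begin{lemma}\label{l:lc}
Let $u$ be optimal.
\begin{itemize}
\item[(a)] Almost everywhere on $\{0<u_1<1\}$ we have $\sigma=0$ and $\partial_1\sigma\le0$.
\item[(b)] Almost everywhere on $\{0<u_3<1\}$ we have
$\displaystyle\sum_{j=1}^2\frac{\al_jv_j}{w_j}\Big(a_3+\frac{b_3X}{w_j}\Big)\le0$.
\end{itemize}
\end{lemma}

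\pf{Proof} Let $i\in\{1,3\}$. It suffices to argue at almost every density point $t_0\in(0,T)$ of $\Sigma=\{1/n\le u_i\le1-1/n\}$, for each $n$. Almost everywhere on $\Sigma$ we have $\ph_i=0$.

Fix a nonzero $\phi\in C_c^\infty(0,1)$. For small $\tau>0$ let $\upsilon$ vanish outside $[t_0,t_0+\tau]$, and set
\[
\upsilon(t_0+\tau r)=\one_\Sigma(t_0+\tau r)\big(\phi''(r)-\beta_\tau-\beta'_\tau r\big),\qquad 0\le r\le1,
\]
with the constants $\beta_\tau,\beta_\tau'$ chosen so that $\int\upsilon\,dt=\int t\upsilon\,dt=0$. They exist and tend to zero with $\tau$, because $t_0$ is a density point and $\phi''$ is orthogonal to $1$ and $r$. The function $U(t)=F\int_0^t\upsilon$ is supported in $[t_0,t_0+\tau]$, has integral zero, and equals $F\tau(\phi'(r)+o(1))$ there, uniformly in $r$.

Adding a small multiple of $\upsilon$ to $u_i$ gives an admissible control. By \eqref{incr},
\[
Q:=\int_0^TH_{xx}(\xi,\xi)\,dt\le0,
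\]
where $\xi$ now solves the linearized equation. If $G$ denotes the drift and $\mathbf e_i$ the direction of $s_i$, then $\xi=U\mathbf e_i+\zeta$, with $\dot\zeta=G_x\zeta+U\partial_iG$ and $\zeta(0)=0$. In particular $\zeta=O(\tau^2)$.

For $i=1$, the equality $\sigma=0$ follows from $\dot\ph_1=0$. Moreover
$Q=F^2\tau^3(X\partial_1\sigma)(t_0)\int\phi'^2+o(\tau^3)$, which proves (a).

For $i=3$, by \eqref{adj} and \eqref{split} we may assume $\al_3=\psi_3=\dot\psi_3=0$ at $t_0$. Then $\psi_3=o(\tau)$ and, by \eqref{split}, $\al_3=o(\tau^2)$ on $[t_0,t_0+\tau]$. We have $\partial_3G=X\partial_3v_3\,\mathbf n$ with $\mathbf n=(0,0,-1,-b_3,a_3)$, and $X\partial_3v_3$ is Lipschitz in time. Put $\gamma=F(X\partial_3v_3)(t_0)>0$. Then
\[
\zeta=\gamma\tau^2\phi(r)\,\mathbf n+o(\tau^2)\ \text{ on }[t_0,t_0+\tau],\qquad \xi=\zeta=O(\tau^3)\ \text{ on }[t_0+\tau,T],
\]
where the second estimate uses $\int U=0$. Write $H=X\al_3v_3+\hat H$. The first summand contributes $o(\tau^5)$ to $Q$, and $\hat H$ does not depend on $s_3$. Hence
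\[
Q=\gamma^2\tau^5\,\hat H_{xx}(\mathbf n,\mathbf n)\big|_{t_0}\int\phi^2+o(\tau^5).
\]
As a function of $(e,X)$, the product $Xv_j$ is proportional to $X/w_j$ for $j=1,2$. Thus $\hat H_{xx}(\mathbf n,\mathbf n)$ is $2b_3$ times the sum in (b).
\eop

When $k_{ig}<\infty$, differentiating \eqref{rates} shows that
\begin{equation}\label{curv}
\partial_1\sigma=2\al_1\partial_1v_1\Big(\frac1{k_{ig}V+s_1}-\frac1{k_gV+s_1}\Big)\qquad\text{wherever }\sigma=0 .
\end{equation}

\pf{Proof of Theorem~\ref{t:one}} We treat the three pairs of controls in turn. Steps 1 and 2 adapt computations of \cite{GP} to measurable sets. In each step, identities hold almost everywhere on the set of times under consideration.

\step1 Suppose $S(t)\supset\{1,2\}$. From $\dot\ph_2=\dot\ph_1=0$ we get $\al_2=\al_1=0$, so $I=0$. Then $\dot\al_2=0$ gives $h=\al_3v_3+\al_0=0$. By \eqref{nonzero}, $\al_3\ne0$. Hence $\dot\ph_3\ne0$, so $\ph_3\ne0$ and $u_3\in\{0,1\}$. This proves the first assertion.

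Put $O=s_3/V$, so that $V\dot O=F(u_3-O)-Xv_3$. Using \eqref{alpha} with $I=h=0$,
\[
0=\frac d{dt}(\al_3v_3+\al_0)=F\al_3\,\partial_3v_3\,(u_3-O).
\]
If $s_3>0$, this forces $O=u_3=1$. But then $0=V\dot O=-Xv_3<0$, a contradiction.

\step2 Suppose $S(t)=\{2,3\}$ and $s_1>0$. Then $\al_2=\al_3=0$, and \eqref{alpha} gives $b_2I-a_2h=b_3I+a_3h=0$. Since $a_3b_2+a_2b_3>0$, we have $I=h=0$. As $v_1>0$, we obtain $\al_1=0$ and then $\al_0=0$, contradicting \eqref{nonzero}.

\step3 Suppose $S(t)=\{1,3\}$ and $s_1,s_2>0$. Then $\sigma=\al_3=\psi_3=0$. If $k_{ig}=\infty$, then $\al_1=0$, and Step~2 applies with the indices $1$ and $2$ exchanged.

Let $k_{ig}<\infty$. Since $\partial_1v_1>0>\partial_1v_2$ and $\sigma=0$, the numbers $\al_1,\al_2$ are both zero, both positive or both negative. In the first case $\psi_3=0$ gives $\al=0$, which is impossible. Lemma~\ref{l:lc}(b) excludes the second. So $\al_1,\al_2<0$. Lemma~\ref{l:lc}(a) and \eqref{curv} now give $k_{ig}\le k_g$. Finally, $\psi_3=0$ gives $\al_0>0$, so $(\bar\mu,\bar v)\ne(0,0)$.
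\eop

\subsection{Bang-bang case}\label{s:bang}

Ethanol is the product, but it also inhibits the uptake of both sugars. The next result applies when the biomass is low enough for this inhibition not to outweigh the gain from growth.

\begin{theorem}\label{t:bang}
Assume (H), $\bar v\ge b_3m_3$ and $\bar\mu>0$, and put $\theta=\min\{a_1/b_1,\,a_2/b_2,\,\bar\mu/\bar v\}$. Let $u$ be an optimal control whose trajectory satisfies
\begin{equation}\label{low}
X\le\theta\min\{w_1,w_2\}\quad\text{on }[0,T].
\end{equation}
Then the following hold.
\begin{itemize}
\item[(a)] $u_2=\one_{[0,t_2]}$ and $u_3=\one_{[0,t_3]\cup[t_3',T]}$ for some $t_2,t_3,t_3'\in[0,T]$.
\item[(b)] If $k_{ig}=\infty$, then $u_1=\one_{[0,t_1]}$ for some $t_1\in[0,T]$, and the three controls have at most three switchings in total.
\item[(c)] If $k_{ig}<k_g$, then $u_1$ is bang-bang with finitely many switchings.
\end{itemize}
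\end{theorem}

Condition \eqref{low} can be checked on the data. Since $e$ is nondecreasing and $v_i\le m_i$, it holds for every admissible control if
\begin{equation}\label{apriori}
X(0)\exp\Big(T\big(\bar\mu+\textstyle\sum_ia_im_i\big)\Big)<\theta\big(V_0\min\{k^g_{ie},k^z_{ie}\}+e(0)\big).
\end{equation}

\pf{Proof} Step 1 determines the signs of $\al_0,\al_1,\al_2$. Step 2 deduces (a) and (b), and Step 3 proves (c).

\step1 Let $M=\al_0+m_3\al_3$ and $\chi=v_3/m_3\in[0,1]$. Then
\[
N:=\al_3v_3+\al_0=(1-\chi)\al_0+\chi M .
\]
Write $'=-d/dt$. System \eqref{alpha} becomes
\begin{align*}
\al_1'&=-X\al_1\partial_1v_1-X\al_2\partial_1v_2+\textstyle\sum_{j=1}^2\al_jv_j(a_1-b_1X/w_j)+a_1N,\\
\al_2'&=-X\al_2\partial_2v_2+\textstyle\sum_{j=1}^2\al_jv_j(a_2-b_2X/w_j)+a_2N,\\
\al_0'&=\textstyle\sum_{j=1}^2\al_jv_j(\bar\mu-\bar vX/w_j)+\bar\mu N,\\
M'&=\al_0'+X\partial_3v_3(\al_0-M)+m_3\textstyle\sum_{j=1}^2\al_jv_j(a_3+b_3X/w_j)+m_3a_3N .
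\end{align*}
By \eqref{low}, this linear system in $(\al_1,\al_2,\al_0,M)$ has nonnegative off-diagonal coefficients. Such a system preserves the nonnegative orthant, and within it positive components stay positive. The value at $T$ is $(b_1,b_2,\bar v,\bar v-b_3m_3)$. Hence $\al_0,\al_1,\al_2>0$ on $[0,T]$.

\step2 By \eqref{adj}, $\lam_2$ decreases strictly to $\lam_2(T)=0$. If $k_{ig}=\infty$, so does $\lam_1$. Next, $\psi_3<0$ and $\al_3(T)<0$. By \eqref{split}, $\al_3$ is positive before some time in $[0,T)$ and negative after it. So $\lam_3$ decreases strictly up to that time and then increases strictly to $\lam_3(T)=0$. The formulas for the controls follow from \eqref{max}.

To count the switchings, let $k_{ig}=\infty$. If $\kappa>0$, the last arc of $u_3$ is absent, and each control switches at most once. If $\kappa\le0$, then $u_1=u_2=1$ throughout, and $u_3$ switches at most twice.

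\step3 Let $k_{ig}<k_g$. By \eqref{curv}, $\partial_1\sigma>0$ wherever $\sigma=0$. Lemma~\ref{l:lc}(a) shows that $u_1\in\{0,1\}$ almost everywhere. By compactness, it remains to show that $u_1$ is constant on small one-sided neighborhoods of each $t_0\in[0,T]$. Since $\ph_1$ is $C^1$, this is clear unless $\ph_1(t_0)=\dot\ph_1(t_0)=0$. In that case we vary switching times, in the spirit of \cite{AG}.

Take a one-sided neighborhood $W$ of $t_0$ on which $u_2,u_3$ are constant. There $\ddot\ph_1=A+Bu_1$, where $A$ and $B=-FX\partial_1\sigma$ are continuous and $B(t_0)<0$. So $A(t_0)>0$ or $(A+B)(t_0)<0$. The substitution $(\ph_1,u_1)\mapsto(-\ph_1,1-u_1)$ replaces $(A,B)$ by $(-A-B,B)$ and does not affect the argument below. We may thus assume that $A$ has a positive lower bound on $W$. Almost everywhere on $\{\ph_1=0\}\cap W$ we have $\ddot\ph_1=0$, hence $u_1=1$.

Suppose that $u_1$ is not constant on any smaller one-sided neighborhood. Then infinitely many components of $\{\ph_1<0\}\cap W$ accumulate at $t_0$. On each of them $\ph_1$ is strictly convex, so $\dot\ph_1>0$ at the right endpoint. We obtain components $(t',t'')\subset W$ of $\{\ph_1>0\}$, of arbitrarily small length $\Delta$, each preceded by an interval where $u_1=0$. For small $\tau>0$ shift such an arc to the left:
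\[
\tilde u_1=u_1+\one_{[t'-\tau,t']}-\one_{[t''-\tau,t'']} .
\]
The first term on the right of \eqref{incr} equals
\[
\frac{F\tau^2}2\big(\dot\ph_1(t'')-\dot\ph_1(t')\big)+o(\tau^2)=\frac{F\tau^2}2\int_{t'}^{t''}(A+B)\,dt+o(\tau^2).
\]
By Gronwall's lemma, $\xi=U\mathbf e_1+O(\tau\Delta)$, where $U=F\int_0^t(\tilde u_1-u_1)$ is supported in $[t'-\tau,t'']$ and equals $F\tau$ on $[t',t''-\tau]$. So the second term is $-\frac{F\tau^2}2\int_{t'}^{t''}B\,dt+O(\tau^2\Delta^2)+o(\tau^2)$. Altogether,
\[
\tilde e(T)-e(T)=\frac{F\tau^2}2\Big(\int_{t'}^{t''}A\,dt+O(\Delta^2)\Big)+o(\tau^2).
\]
This is positive if first $\Delta$ and then $\tau$ are small, which contradicts optimality.
\eop

\subsection{Singular case}\label{s:sing}

We now show that each of the possibilities $S(t)=\{1\},\{2\},\{3\}$ occurs in a stable way.

\begin{theorem}\label{t:sing}
For each $i\in\{1,2,3\}$ there is a nonempty open set of data satisfying (H) and $k_g<k_{ig}<\infty$ with the following properties. The flux $v_e$ is positive along all admissible trajectories, and optimal controls exist. Every optimal control satisfies $u_j=0$ for $j\ne i$, and $0<u_i<1$ on an interval $[t',t'']\subset(0,T)$ of positive length. Moreover:
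\begin{itemize}
\item[(a)] For $i=1$, the control vanishes outside $[t',t'']$. Given any $K>1$, the open set can be chosen to satisfy the hypotheses of Theorem~\ref{t:bang} and to contain data with $k_{ig}=Kk_g$.
\item[(b)] For $i=2,3$, the control $u_i$ has infinitely many arcs with value $0$ and infinitely many with value $1$ in each of $(t'-\tau,t')$ and $(t'',t''+\tau)$, for every $\tau>0$. Such open sets exist also within the class $k_{ig}=\infty$. For $i=2$ they can be chosen with $\bar v>b_3m_3$ and $\bar\mu>0$.
\end{itemize}
\end{theorem}

By (a), the condition $k_{ig}<k_g$ in Theorem~\ref{t:bang}(c) cannot be replaced by $k_{ig}<Kk_g$ for any $K>1$. By (b), condition \eqref{low} cannot be dropped. Also by (b), there are parameters with $k_{ig}=\infty$ and $a_1b_3\ne a_3b_1$, and an open set of initial conditions, for which no optimal control is bang-bang. This disproves the genericity statement of \cite{GP}. That statement was inferred from the confinement of singular arcs to hypersurfaces, which we neither use nor reprove. Confinement alone cannot imply it, since an open set of initial states may be steered into a hypersurface.

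The examples are perturbations of simpler problems, which we describe first. Put $d=F/V_0$, and write $K_g=k_gV_0$, $K_{ig}=k_{ig}V_0$, and so on. Then $k_gV=K_g(1+dt)$, and similarly for the other constants. In these coordinates the right-hand side of \eqref{sys} extends smoothly to the following boundary values of the data:
\begin{itemize}
\item any of $d$, $a_j$, $b_j$, $m_j$, $1/K_{ig}$, $1/K^g_{ie}$, $1/K^z_{ie}$ is zero;
\item $K_g=0$ or $K_z=0$, in the region where the corresponding sugar is positive. We then call that sugar \emph{saturated}, and take its initial amount so large that it stays above $1$;
\item $1/K_z=0$ with $\eps=K_z/m_2$ used as a coordinate in place of $m_2$, or $1/K_o=0$ with $\eps=K_o/m_3$ in place of $m_3$. For $d=0$, the first factor of $v_2$ or $v_3$ in \eqref{rates} is then $s_2/\eps$ or $s_3/\eps$.
\end{itemize}
We call such points \emph{limit data}. Every neighborhood of a limit datum contains a nonempty open set of genuine data. If $1/K_{ig}=0$, this is also true within the class $k_{ig}=\infty$.

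States and covectors depend continuously, in the uniform norm, on the data and on the control with its weak-$*$ topology. (When $T$ varies, we rescale time to a fixed interval.) Since $\kappa$ is bounded and \eqref{max} passes to the limit, we have the following compactness property.
\begin{itemize}
\item[(C)] If a sequence of data converges to a limit datum used below, then any corresponding sequence of extremals has a subsequence converging to an extremal of the limit problem. States, covectors and switching functions converge uniformly.
\end{itemize}

The next two lemmas force a switching function to vanish on an interval.

\begin{lemma}\label{l:first}
Let $J$ be a compact interval, and let $y\in W^{2,\infty}(J)$ be negative at both endpoints. Let $u:J\to[0,1]$ satisfy $\int_Ju>0$, $u=1$ on $\{y>0\}$ and $u=0$ on $\{y<0\}$. Suppose that $\ddot y=A+Bu$ with $A<0<A+B$. Then $y\le0$, the set $\{y=0\}$ is an interval of length at least $\int_Ju$, and $0<u<1$ almost everywhere on it.
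\end{lemma}

\pf{Proof} On a component of $\{y>0\}$, the function $y$ would be convex and vanish at both ends. On a component of $\{y<0\}$ lying between two zeros, it would be concave and vanish at both ends. Both are impossible. So $u$ is supported in the interval $\{y=0\}$, where $u=-A/B\in(0,1)$.
\eop

The second lemma is a fourth order analogue, uniform in a small parameter. Its proof is a local energy argument of the kind used for compactly supported solutions of higher order equations \cite{Bernis}, followed by De Giorgi's iteration.

\begin{lemma}\label{l:core}
For all $L\ge1$ and $\Delta>0$ there is $E_0>0$ with the following property. Let $0<\eps\le1$, and let $y,\beta,\psi,\eta,\rho,\omega$ be Lipschitz functions on an interval $J'$ of length $\Delta$ such that, almost everywhere,
\begin{equation}\label{chain}
\eps\dot y=-\rho\beta,\qquad \dot y+\dot\beta=\omega\beta+\psi,\qquad \eps\dot\psi=\rho(\eta-\psi),
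\end{equation}
\begin{equation}\label{bounds}
y\dot\eta\ge|y|/L,\qquad 1/L\le\rho\le L,\qquad |\dot\rho|,\ |\omega|,\ \eps|\dot\omega|,\ |\dot\psi|,\ |\dot\eta|\le L .
\end{equation}
If $\int_{J'}(|y|+\psi^2)\,dt\le E_0$, then $y=0$ on the middle half of $J'$.
\end{lemma}

\pf{Proof} Center $J'$ at $0$ and take $E_0\le1$. For $\Delta/4\le r\le\Delta/2$ put $E(r)=\int_{-r}^r(|y|+\psi^2)\,dt$. Constants $C$ depend only on $L$ and $\Delta$.

Since $\psi$ is $L$-Lipschitz, $|\psi|\le CE(r)^{1/3}$ on $[-r,r]$. Integrate $\rho\eta=\rho\psi+\eps\dot\psi$ over a subinterval of $[-r,r]$ of length $\tau\le r$. Since $\eta$ is $L$-Lipschitz, we get $|\eta|\le C(\tau+E(r)^{1/3}/\tau)$ on that subinterval. Taking $\tau=rE(r)^{1/6}$, or letting $\tau\to0$ if $E(r)=0$, gives
\begin{equation}\label{sup}
|\psi|+|\eta|\le CE(r)^{1/6}\quad\text{on }[-r,r].
\end{equation}

By \eqref{chain}, $\beta\dot\psi=-\dot y(\eta-\psi)$, and therefore
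\[
\frac d{dt}(y\eta+\beta\psi)=y\dot\eta+\psi^2+\omega\beta\psi .
\]
Now let $0<\tau\le r-\Delta/4$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $(-r,r)$, equal to $1$ on $[-r+\tau,r-\tau]$, and with $|\dot\chi|+|\ddot\chi|\le C\tau^{-2}$. Multiply the identity by $\chi$ and integrate. Substituting $\beta=-\eps\dot y/\rho$ and integrating by parts once more, we find
\[
\int\chi\,(y\dot\eta+\psi^2)\,dt=-\int y\Big[\dot\chi\eta+\eps\frac d{dt}\Big(\frac{(\dot\chi+\omega\chi)\psi}{\rho}\Big)\Big]dt .
\]
By \eqref{bounds} and $\eps\dot\psi=\rho(\eta-\psi)$, the bracket has modulus at most $C\tau^{-2}(|\psi|+|\eta|)$. With \eqref{sup} we obtain
\[
E(r-\tau)\le C\tau^{-2}E(r)^{7/6}.
\]
For $r_k=\frac\Delta4(1+2^{-k})$ this reads $E(r_{k+1})\le C4^kE(r_k)^{7/6}$. If $CE_0^{1/6}\le4^{-6}$, induction gives $E(r_k)\le4^{-6k}E_0$. Hence $E(\Delta/4)=0$.
\eop

We apply Lemma~\ref{l:core} to a substrate that is consumed quickly. Fix $i\in\{2,3\}$ and consider limit data such that
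\begin{equation}\label{fast}
d=0,\quad 1/K_{ig}=0,\quad v_i=s_i/\eps,\quad s_i(0)=0,\quad X(0)\ge1,\quad v_j\text{ depends only on }e\text{ for }j\ne i .
\end{equation}
Then $v_e=f(e)+c_iv_i$ and $\mu=g(e)+a_iv_i$ for some smooth $f,g$, and $\lam_j=0$ for $j\ne i$. Define the following functions of $z=(e,X,p,q)$:
\[
\cH=X\big(pf(e)+qg(e)\big),\qquad \ell=c_ip+a_iq,\qquad \psi=-(c_i\partial_e+a_i\partial_X)\cH,\qquad B=(c_i\partial_e+a_i\partial_X)\psi .
\]
Here $\psi$ is the function $\psi_i$ of \eqref{split}. Let $A$ be the derivative of $\psi$ along the Hamiltonian vector field $\vec\cH$. The control $u=0$ gives an integral curve $z^0$ of $\vec\cH$, independent of $\eps$, along which $\dot\ell=\psi$ and $\dot\psi=A$.

\begin{proposition}\label{p:chat}
Assume \eqref{fast}. Suppose that $\ell(z^0)$ has a positive maximum over $[0,T]$, attained only at a time $t_*\in(0,T)$, and that $A<0<A+FB$ at $z^0(t_*)$. Choose first $\bar u>0$ and then $\eps>0$ sufficiently small. Then, for all data close enough to the resulting limit datum, every extremal has the following properties. The controls $u_j$, $j\ne i$, vanish. There is an interval $[t',t'']\subset(0,T)$ of positive length on which $0<u_i<1$. Finally, $\ph_i$ takes both signs in every left neighborhood of $t'$ and in every right neighborhood of $t''$.
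\end{proposition}

\pf{Proof} Steps 1--3 verify the hypotheses of Lemma~\ref{l:core} for the limit problem, with constants independent of $\eps$ and of the extremal. Step 4 passes to nearby data, and Step 5 treats the junctions.

Let $\ell_*=\ell(z^0(t_*))$. Choose a compact interval $J\subset(0,T)$ centered at $t_*$, and then $\delta>0$, such that along $z^0$
\[
A\le-4\delta\ \text{ and }\ A+FB\ge4\delta\ \text{ on }J,\qquad \max\{\ell,0\}\le\ell_*-4\delta\ \text{ outside }\operatorname{int}J .
\]

\step1 We localize the feeding. Since $X\ge1$, we have $\dot s_i\le F-s_i/\eps$, so $0\le v_i\le F$ and $s_i=O(\eps)$. Also $\int_0^TXv_i\,dt\le F\bar u$. The remaining equations are
\[
\dot z=\vec\cH(z)+v_i\,(c_iX,\,a_iX,\,0,\,-\al_i),\qquad \eps\dot\lam_i=X(\lam_i-\ell),\qquad \al_i=\ell-\lam_i .
\]
As $\lam_i(T)=0$, the value $\lam_i(t)$ is a weighted average of $0$ and of the values of $\ell$ on $[t,T]$. Apply Gronwall's lemma forward to $(e,X)$ and backward to $(p,q)$. For small $\bar u$ it shows that $z,\dot z,\lam_i$ are bounded and $z=z^0+O(\bar u)$. This holds for every admissible control.

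Integrating $\eps\dot\al_i=X\al_i+\eps\dot\ell$ backward gives $|\al_i(t)|\le|c_i|\exp(-(T-t)/\eps)+O(\eps)$. Hence
\begin{equation}\label{layer}
\al_i=O(\eps),\qquad \dot\al_i=O(1)\qquad\text{on }[0,\max J].
\end{equation}
On this interval $\lam_i=\ell(z^0)+O(\bar u+\eps)$. On $[\max J,T]$, the averaging property gives $\lam_i\le\ell_*-4\delta+O(\bar u)$.

For an extremal, the set $\{\lam_i>\kappa\}$ has measure at most $\bar u$, so it does not contain $[t_*-\bar u,t_*+\bar u]$. Therefore $\kappa\ge\ell_*-O(\bar u+\eps)$. Fix $\bar u$ so small that, for all small $\eps$,
\begin{equation}\label{loc}
\ph_j\le-2\delta\ \text{ on }[0,T]\ \ (j\ne i),\qquad \ph_i\le-2\delta\ \text{ outside }\operatorname{int}J,
\end{equation}
and $A(z)\le-3\delta$, $(A+FB)(z)\ge3\delta$ on $J$. In particular $u_j=0$ for $j\ne i$, and $\int_Ju_i=\bar u$.

\step2 For arbitrary data, and any extremal with $u_j=0$ for $j\ne i$, set
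\[
y=\ph_i,\quad \beta=\al_i,\quad \psi=\psi_i,\quad \omega=\omega_i,\quad \rho=\eps X\partial_iv_i,\quad \eta=\psi+\eps\dot\psi/\rho .
\]
Then \eqref{chain} follows from \eqref{adj} and \eqref{split}. Since $\psi_i$ does not depend on $s_i$, its time derivative does not contain $u_i$. So $\psi,\omega,\rho,\eta$ are smooth functions of time, state, covector and data. Their time derivatives are affine in $u_i$, with coefficients that are smooth in the same variables.

For the limit problem, $\rho=X$, $\omega=-a_is_i/\eps$, and
\[
\dot\psi=A+v_i(XB-\al_i\partial_q\psi),\qquad \eta=\psi+\frac{\eps A}X+s_i\Big(B-\frac{\al_i\partial_q\psi}X\Big).
\]
Using \eqref{layer}, $s_i=O(\eps)$ and $\dot s_i=Fu_i-Xv_i$, we obtain on $J$
\begin{equation}\label{eta}
\eta=\psi+O(\eps),\qquad \dot\eta=A+FBu_i+O(\eps).
\end{equation}
The second estimate holds for the affine expression of $\dot\eta$, whatever value in $[0,1]$ is inserted for $u_i$. For small $\eps$, that expression therefore satisfies
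\begin{equation}\label{signs}
\dot\eta|_{u_i=0}\le-2\delta,\qquad \dot\eta|_{u_i=1}\ge2\delta\qquad\text{on }J .
\end{equation}
By \eqref{max}, $y\dot\eta\ge2\delta|y|$. The other quantities in \eqref{bounds} are bounded independently of $\eps$ and of the value of $u_i$. Fix $L\ge1/\delta$ such that \eqref{bounds} holds on $J$ with $L/2$ in place of $L$. Let $E_0$ be given by Lemma~\ref{l:core} for this $L$ and $\Delta=\bar u$.

\step3 We claim that, for all small $\eps$, every extremal of the limit problem admits an interval $J'\subset J$ of length $\bar u$ with
\begin{equation}\label{small}
\int_{J'}(|y|+\psi^2)\,dt<E_0 .
\end{equation}
Take any sequence of extremals with $\eps\to0$. Along a subsequence, $z\to\hat z$ uniformly, $\kappa\to\hat\kappa$, and $u_i\to\hat u$ weakly-$*$. By \eqref{layer}, $y\to\hat y=\ell(\hat z)-\hat\kappa$ uniformly on $J$. From $\dot\ell=\psi-a_i\al_iv_i$ and \eqref{eta} we get
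\[
\frac{d\hat y}{dt}=\psi(\hat z),\qquad \frac{d^2\hat y}{dt^2}=A(\hat z)+FB(\hat z)\hat u\qquad\text{on }J .
\]
Conditions \eqref{max}, \eqref{loc} and $\int_Ju_i=\bar u$ pass to the limit on $J$. By Lemma~\ref{l:first}, $\hat y$ vanishes on an interval $J'$ of length $\bar u$, and hence so does $\psi(\hat z)$. The integral in \eqref{small} then tends to zero along the subsequence. This proves the claim.

\step4 Fix $\eps<1$ small enough for Steps 1--3. Take a sequence of data converging to the limit datum, and corresponding extremals. By (C), we may assume that they converge to an extremal of the limit problem, for which we choose $J'$ as in Step~3.

Far along the sequence, \eqref{loc} holds with $\delta$ in place of $2\delta$, so $u_j=0$ for $j\ne i$. By the smooth dependence noted in Step~2, \eqref{signs} holds with $\delta$ in place of $2\delta$, and \eqref{bounds} and \eqref{small} hold as well. Lemma~\ref{l:core} shows that $y$ vanishes on an interval. Since the sequence was arbitrary, these conclusions hold for all extremals of all data near the limit datum.

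\step5 Let $[t',t'']\subset\operatorname{int}J$ be a maximal interval of positive length on which $y=0$. By \eqref{chain}, the functions $\beta,\psi,\eta$ vanish on it, and $\dot\eta=0$ almost everywhere on the whole set $\{y=0\}$. The signs in \eqref{signs} give $0<u_i<1$ on $[t',t'']$.

We conclude with a version of the classical junction argument for singular arcs of even order \cite{KKM,MP}. Suppose $y\ge0$ on some $[t'',t''+\tau]\subset J$. Then $\dot\eta\ge0$ there, so $\eta\ge0$. The linear equations
\[
\dot\psi+(\rho/\eps)\psi=(\rho/\eps)\eta,\qquad \dot\beta-(\rho/\eps+\omega)\beta=\psi,\qquad \dot y=-(\rho/\eps)\beta,
\]
with zero values at $t''$, give in turn $\psi\ge0$, $\beta\ge0$ and $y\le0$. So $y=0$ on $[t'',t''+\tau]$, contradicting maximality. If $y\ge0$ on $[t'-\tau,t']$, integrating backward gives $\eta\le0$, $\psi\ge0$, $\beta\le0$ and $y\le0$, again a contradiction. The case $y\le0$ is symmetric on both sides.
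\eop

\pf{Proof of Theorem~\ref{t:sing}} We give one limit datum for each substrate. All three have $d=0$. Constants that are not specified are equal to $1$, and so are the unspecified initial amounts, except those of saturated sugars.

\step1 \emph{Glucose.} Take $K_g=1$, $K_{ig}=K>1$, saturated xylose, and
\[
a_1=a_2=a_3=\bar\mu=m_3=1/K^g_{ie}=1/K^z_{ie}=0 .
\]
Then $X=p=1$ and $\lam_2=\lam_3=0$. In terms of $r=v_1=s_1/(1+s_1)$,
\[
v_1+v_2=\Gamma(r):=r+\frac{K(1-r)}{K-(K-1)r},\qquad \dot r=\partial_1v_1\,(u_1-r),\qquad \dot\lam_1=-\partial_1v_1\,\big(\Gamma'(r)-\lam_1\big).
\]
We have $\Gamma''<0$, $\Gamma'(0)=1-1/K>0$ and $\Gamma'(1)=1-K<0$. Let the initial value $r_0\in(0,1)$ be the maximum point of $\Gamma$.

For $u=0$, the variable $r$ decreases from $r_0$ to some $r_T>0$, and $\lam_1=(\Gamma(r)-\Gamma(r_T))/r$. The derivative of this quotient with respect to $r$ has the sign of $r\Gamma'(r)-\Gamma(r)+\Gamma(r_T)$. This expression is strictly decreasing in $r$, positive at $r_T$ and negative at $r_0$. So $\lam_1$ has a positive maximum $\lam_*$, attained only at a time $t_*\in(0,T)$. At the corresponding state and covector,
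\[
\ddot\lam_1=-\Gamma''(r)(\partial_1v_1)^2(u_1-r),
\]
which is negative for $u_1=0$ and positive for $u_1=1$.

Let $J$ be a small interval centered at $t_*$. For nearby data and small $\bar u=\|u\|_{L^1}$, the state and covector of any extremal are uniformly close to those just computed. Since $\{\lam_1>\kappa\}$ has measure at most $\bar u$, we have $\kappa\ge\lam_*-o(1)$. Thus $\ph_2,\ph_3<0$ on $[0,T]$, and $\ph_1<0$ outside $\operatorname{int}J$. By continuity, $\ddot\ph_1=A+Bu_1$ on $J$ with $A<0<A+B$. Lemma~\ref{l:first} gives the stated form of the control.

Nearby data satisfy $\bar v>b_3m_3$, so $v_e>0$. To obtain \eqref{apriori}, keep $K_{ig}/K_g=K$, choose the $a_j$ and $\bar\mu$ small and positive, and then choose $K^g_{ie},K^z_{ie}$ large.

\step2 \emph{Xylose.} Take \eqref{fast} with $i=2$, saturated glucose, $1/K^z_{ie}=0$, $m_3=b_1=\bar\mu=0$, and $a_2=a$, to be chosen. With $w=1+e$ we have $f=1$, $g=1/w$, and
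\[
\cH=X\Big(p+\frac qw\Big),\qquad \psi=\frac{Xq}{w^2}-\frac{a\cH}X,\qquad B=\frac{2q}{w^2}\Big(a-\frac Xw\Big).
\]
Let $w(0)=3$ and $X(0)=\log3$. Along $z^0$ we have $\dot w=X=\log w$, so $w(T)\to\infty$ as $T\to\infty$. The function $\cH$ is a positive constant and $\dot q=-\cH/X$. Therefore
\[
q=\cH\int_w^{w(T)}\frac{dr}{\log^2r},\qquad \psi=\frac\cH X\big(R(w)-a\big),\qquad R(w)=\frac{\log^2w}{w^2}\int_w^{w(T)}\frac{dr}{\log^2r}.
\]
We have $R'<0$ on $[3,w(T)]$. Choose $T$ so large that $w(T)>4$ and $R(4)>(\log4)/4$. Set $a=R(4)$, and let $t_*$ be the time at which $w=4$.

Since $\dot\ell=\psi$, the function $\ell$ has its only maximum at $t_*$, and this maximum exceeds $\ell(T)=1$. At $t_*$ we have $A=\dot\psi<0$ and $B>0$. The curve $z^0$ does not depend on $F$, so we can choose $F$ with $A+FB>0$ there. Proposition~\ref{p:chat} applies. Nearby data satisfy $\bar v>b_3m_3$, so $v_e>0$, and they include an open set with $\bar\mu>0$.

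\step3 \emph{Oxygen.} Take \eqref{fast} with $i=3$, both sugars saturated, $K^z_{ie}=2$, $m_2=1/2$, $F=2/3$, and $a_1=a_3=b_2=\bar\mu=\bar v=0$. With $w=1+e$ we have $f=1/w$, $g=1/(w+1)$, $\ell=-p$, and
\[
\cH=X\Big(\frac pw+\frac q{w+1}\Big),\qquad \psi=-X\Big(\frac p{w^2}+\frac q{(w+1)^2}\Big)=\frac1w\Big(\frac{Xq}{(w+1)^2}-\cH\Big).
\]
Let $w(0)=X(0)=2$. Along $z^0$ we have $\dot w=X/w$ and $dX/dw=w/(w+1)$, whence
\begin{equation}\label{ratio}
2/3<X/w\le1 .
\end{equation}
Again $\cH$ is a positive constant. From $dq/dw=-\cH w/X^2\le-\cH/w$ we get $q(0)\ge\cH\log(w(T)/2)$. For large $T$ this gives $\psi(0)>0>\psi(T)$.

At any zero of $\psi$ we have $q=\cH(w+1)^2/X$ and $p=-\cH w^2/X$, and so
\[
B=\frac{2\cH}{w(w+1)},\qquad A=\frac{\cH}{(w+1)^2}-\frac{BX}w,\qquad -\frac AB=\frac Xw-\frac w{2(w+1)} .
\]
By \eqref{ratio} and $w>2$, the last quantity lies in $(0,2/3)$. Hence $A<0<A+FB$ at every zero of $\psi$. In particular $\psi$ has exactly one zero $t_*$. It is the only maximum point of $\ell$, and $\ell(t_*)=\cH w^2/X>0$. Proposition~\ref{p:chat} applies.

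It remains to check the sign of $v_e$. In the limit problem $Xv_e=X/w-r$, where $r=Xv_3$ satisfies $r(0)=0$ and $\eps\dot r=X(Fu_3-r)+\eps\mu r$. As $\mu\le1\le X$, we have $r\le F/(1-\eps)$. By \eqref{ratio} and $z=z^0+O(\bar u)$, the flux $v_e$ has a positive lower bound along all trajectories that respect the budget, once $\bar u$ and $\eps$ are small. This persists for nearby data.

\smallskip
In all three cases optimal controls exist by Section~\ref{s:form}, and they are extremal. The theorem follows.
\eop

\section{Conclusions}\label{s:concl}

There are seven nonempty sets of controls that might lie strictly between their bounds at the same time. Within the class of data with $k_g<k_{ig}<\infty$ and all substrates present, Theorems~\ref{t:one} and \ref{t:sing} determine which of them occur along optimal controls: exactly the three singletons, each on an open set of data. The xylose and oxygen examples need neither a preferred substrate nor an uptake rate that is non-monotone in its own substrate. They do not conflict with the single-input result of \cite{GP}, because other substrates are present in the culture even though they are not fed.

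For a computation such as the one in \cite{HHM}, where a single aerobic-to-anaerobic switching time is optimized, the results indicate when a restriction to simple schedules loses nothing. Under the hypotheses of Theorem~\ref{t:bang}(b), problem \eqref{ocp} reduces to the choice of at most three switching times, tied by the budget. Without the biomass bound \eqref{low}, every schedule with finitely many switchings can be suboptimal.

Two cases remain open. One is whether glucose and oxygen can be singular together along an optimal control when $k_{ig}\le k_g$ and $(\bar\mu,\bar v)\ne(0,0)$. By the proof of Theorem~\ref{t:one}, this would require $\al_1,\al_2<0<\al_0$ when all substrates are present. The other is the borderline $k_{ig}=k_g$ in Theorem~\ref{t:bang}(c).

\end{document}
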